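# Markov Chains with Maximum Return Time Entropy Can Be Superexponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, George and Bullo proposed patrolling a graph with the Markov chain that maximizes the return time entropy under a prescribed stationary distribution. Their experiments suggest that this chain is also fast, and that it stays irreducible when no lower bound is imposed on the transition probabilities. This paper determines how far these observations extend.

First, with unit travel times, an irreducible $n$-state chain whose Kemeny constant exceeds $(n+1)/2$ by at most $x$ has return time entropy at most $\log(1+x)+O(1)$. This is sharp for $0\le x\le n-1$. Second, if some feasible chain is irreducible, then so is every local maximizer. Third, with unit travel times, uniform stationary distribution and no lower bound on the transition probabilities, the worst-case Kemeny constant of a maximizer over $n$-node directed graphs is $n^{\Theta(n)}$. The lower bound holds on bounded-degree graphs that admit a feasible chain with Kemeny constant at most $32n$. Finally, on the same instances, for any fixed truncation accuracy at most $1/2$ and large $n$, every global maximizer of the truncated entropy used in computations is reducible.

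## I. Introduction

*Problem description and motivation.* A surveillance agent should be hard to predict and should reach every location quickly. For an agent driven by a Markov chain, the return time entropy measures the first property and the Kemeny constant measures the second. We ask how much speed any chain must give up to reach a given entropy, and how slow the chain of maximum entropy can be.

Both questions come from [1, Section V-A]. There the computed maximizers have Kemeny constants within a factor of three of the computed minima, and they remain irreducible when the minimum edge probability $\epsilon$ is set to zero. If this behavior were general, a designer could drop $\epsilon$, maximize the entropy alone, and obtain speed as a by-product.

*Literature review.* Duan *et al.* [1] introduced the return time entropy. They proved that a maximizer exists for $\epsilon>0$, solved the complete graph with unit travel times, and gave a gradient method for a truncated objective. Patel *et al.* [2] proposed the Kemeny constant as a patrolling metric. Both metrics are surveyed in [3], where $\epsilon$ is retained to guarantee irreducibility. John *et al.* [4] showed that optimized liftings do not worsen either metric taken separately, and they bounded the Kemeny constant through the conductance. Le *et al.* [5] numerically optimized a variance-based measure of unpredictability under a constraint on the Kemeny constant. We know of no earlier bound on the speed of the entropy maximizer that is independent of $\epsilon$.

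Levene and Loizou [6] observed that the Kemeny constant is at least $(n+1)/2$, and Kirkland [7] refined this for a given stationary distribution. The excess $\Delta$ over $(n+1)/2$ is a weighted sum of return time variances; see [8]. For the uniform distribution, this identity and the Gaussian entropy bound limit the return time entropy to $\frac12\log(1+n\Delta)+O(1)$. Our bound removes the dependence on $n$. Our gradient estimate relies on a hitting time inequality of Norris, Peres and Zhai [9].

*Contributions.* The paper has four results.

1. For unit travel times, we find the optimal trade-off between the two metrics up to an additive constant in the entropy (Theorem 7).
2. We prove the irreducibility observed in [1], for all travel times and stationary distributions that admit an irreducible chain (Theorem 9).
3. For unit travel times and uniform stationary distribution, every local maximizer has Kemeny constant at most $(6n)^{8n}$. We construct directed graphs on which, for $\epsilon=0$, every global maximizer has Kemeny constant at least $n^{cn}$, although $32n$ is feasible (Theorem 10). This is the main result.
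4. On these graphs, irreducibility fails for the truncated objective (Theorem 17).

*Paper organization.* Section II states the problems and Section III establishes the trade-off. Section IV treats maximizers on general graphs. Section V constructs the slow example, and Section VI concludes.

### Notation and useful lemmas

Logarithms are natural, $\mathbb H$ denotes entropy, and $e_u$ is a standard basis vector. For a Markov chain $(X_k)$ started at $i$, let $T_{ij}\ge1$ be the first time it arrives at $j$. An *excursion from $i$* is the trajectory up to time $T_{ii}$, with the visit to $i$ counted once. For $i\ne j$, the commute time is $C_{ij}=\mathbb E[T_{ij}]+\mathbb E[T_{ji}]$. In Lemmas 2–4, each step takes one unit of time.

**Lemma 1** (Entropy with bounded mean). If $Y\in\mathbb Z_{>0}$, then $\mathbb H(Y)\le1+\log\mathbb E[Y]$. If $Y\in\mathbb Z$, then $\mathbb H(Y)\le1+\log(1+2\mathbb E|Y|)$.

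The first bound holds because the geometric distribution maximizes entropy for a given mean [1, Lemma 3]. The second follows by enumerating $\mathbb Z$ as $0,1,-1,2,-2,\dots$

**Lemma 2** (Excursions [10, Chapter 2]). Let $P$ be irreducible with stationary distribution $\pi$. In expectation, an excursion from $i$ visits $u$ exactly $\pi_u/\pi_i$ times and uses the edge $(u,v)$ exactly $\pi_up_{uv}/\pi_i$ times. It visits $j\neq i$ with probability $1/(\pi_iC_{ij})$. Commute times satisfy the triangle inequality.

**Lemma 3** (Hitting at an exact time [9, Proposition 1.1]). In any $n$-state chain, $\mathbb P(T_{ij}=k)\le n/k$ for all $i\ne j$ and $k\ge1$.

**Lemma 4** (Uniform tails [1, Lemma 11]). Consider the chains with a given strongly connected transition graph, a given stationary distribution, and all positive entries at least a given $\epsilon>0$. There exist $C>0$ and $\lambda<1$ such that all of them satisfy $\mathbb P(T_{ii}=k)\le C\lambda^k$ for all $i$ and $k$.

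## II. Problem formulation

### A. Return time entropy

Let $\mathcal G$ be a strongly connected directed graph with $n\ge2$ nodes, possibly with self-loops. Its edges have integer travel times between $1$ and $w_{\max}$, and $T_{ij}$ is measured in travel time. Let $\pi>0$ be a probability vector.

**Definition 5** (Feasible chains and their entropy [1]). For $\epsilon\ge0$, let $\mathcal P^\epsilon$ be the set of stochastic matrices $P$ with $\pi^\top P=\pi^\top$ whose entries are at least $\epsilon$ on the edges of $\mathcal G$ and zero elsewhere. The *return time entropy* is
$$\mathbb J(P)=\sum_i\pi_i\mathbb H(T_{ii}).$$
The *truncated entropy* $\mathbb J_{\mathrm{trunc},\eta}$ keeps, in each series $\mathbb H(T_{ii})$, only the terms with return time at most $N_\eta=\lceil w_{\max}/(\eta\min_i\pi_i)\rceil-1$.

A chain in $\mathcal P^0$ may be reducible. Since $\pi>0$ is stationary, its communicating classes are closed, and Lemma 2 applies within each class. The expected counts in Lemma 2 therefore remain valid as upper bounds. In particular, $\mathbb E[T_{ii}]\le w_{\max}/\pi_i$.

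### B. Kemeny constant

**Definition 6** (Kemeny constant and its excess). For an irreducible chain with unit travel times, let
$$\mathcal K(P)=\sum_{i,j}\pi_i\pi_j\mathbb E[T_{ij}]=1+\sum_{i<j}\pi_i\pi_jC_{ij},\qquad \Delta(P)=\mathcal K(P)-\frac{n+1}2 .$$

A deterministic tour of the $n$ nodes has $\Delta=0$ and $\mathbb J=0$.

**Problem 1** (Best trade-off). How large can $\mathbb J(P)$ be when $\Delta(P)\le x$?

**Problem 2** (Speed of the maximizer). Is a maximizer of $\mathbb J$ over $\mathcal P^0$ irreducible? How large can the Kemeny constant of a maximizer over $\mathcal P^\epsilon$ be?

## III. Relations between the return time entropy and the Kemeny constant

**Theorem 7** (Optimal trade-off). Assume unit travel times.

(i) Every irreducible chain, whatever its stationary distribution, satisfies
$$\mathbb J(P)\le1+\log\big(1+8\Delta(P)\big).$$

(ii) For every $x\in[0,n-1]$, some irreducible $n$-state chain with uniform stationary distribution has $\Delta(P)\le x$ and $\mathbb J(P)\ge\log(1+\lfloor x\rfloor)$.

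*Proof.* Regarding (i), put $c_{ij}=1/C_{ij}$. Lemma 2 gives $c_{ij}\le\min\{\pi_i,\pi_j\}$. Expanding $(\pi_i-c_{ij})(\pi_j-c_{ij})\ge0$ yields $\pi_i\pi_jC_{ij}\ge\pi_i+\pi_j-c_{ij}$. Since $\sum_{i<j}(\pi_i+\pi_j)=n-1$,
$$\Delta(P)=\sum_{i<j}\Big(\pi_i\pi_jC_{ij}-\frac{\pi_i+\pi_j}2\Big)\ge\frac12\sum_{i<j}(\pi_i+\pi_j-2c_{ij}).\tag{1}$$

Let $\nu_j$ count the visits to $j$ in an excursion from $i$, so that $T_{ii}-n=\sum_{j\ne i}(\nu_j-1)$. Because $\nu_j$ is a nonnegative integer,
$$\mathbb E|\nu_j-1|=\mathbb E[\nu_j]-1+2\mathbb P(\nu_j=0)=\frac{\pi_i+\pi_j-2c_{ij}}{\pi_i}.$$
Together with (1), this gives $\sum_i\pi_i\mathbb E|T_{ii}-n|\le4\Delta(P)$. Now apply Lemma 1 to each $T_{ii}-n$ and use the concavity of the logarithm.

Regarding (ii), let $r=1+\lfloor x\rfloor$ and label the nodes modulo $n$. Each of the nodes $1,\dots,r$ moves to a uniform element of $\{2,\dots,r+1\}$, and every other node $i$ moves to $i+1$. This chain is irreducible and doubly stochastic.

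For $i\in\{2,\dots,r+1\}$, every transition into $i$ has probability $1/r$, so $\mathbb P(T_{ii}=k)\le1/r$ for all $k$. The nodes of the path $r+1,\dots,n+1$ share one return time distribution. Hence $\mathbb J(P)\ge\log r$.

Contracting this path to one state gives an independent uniform sequence on $r$ states. An excursion from $i$ therefore visits $j\neq i$ with probability $1$ if both nodes lie on the path, and with probability $1/2$ otherwise. The second case covers at most $(r-1)n$ pairs. By Lemma 2 and the equality in (1), $\Delta(P)\le r-1$. ∎

**Remark 8** (The role of the Markov property). Let $n=r^2$ and divide the nodes into $r$ blocks of size $r$. An agent with memory can visit the blocks cyclically, using a fresh uniformly random order within each block. Its return time $T$ equals $n$ plus the difference of two independent uniform variables on $\{1,\dots,r\}$, so $\mathbb H(T)\ge\frac12\log n$. Its stationary mean waiting time for a node is
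$$\frac{\mathbb E[T(T+1)]}{2n}<\frac{n+1}2+\frac1{12}.$$
By Theorem 7, a Markov chain on the nodes needs an excess of order $\sqrt n$ to reach the same entropy.

## IV. Properties of the maximizers

### A. Existence and irreducibility

The next proof adapts the familiar fact that entropy has infinite slope at the boundary of the probability simplex.

**Theorem 9** (Irreducibility without a minimum edge probability). Let the travel times and $\pi>0$ be arbitrary, and suppose that $\mathcal P^0$ contains an irreducible matrix $Q$. Then

(i) $\mathbb J$ is continuous on $\mathcal P^0$ and attains its maximum;

(ii) every local maximizer of $\mathbb J$ over $\mathcal P^0$ is irreducible.

*Proof.* Regarding (i), each $f_k=\mathbb P(T_{ii}=k)$ is a polynomial in $P$, and $\sum_kkf_k\le\mu:=w_{\max}/\pi_i$. Use $x\log(1/x)\le x\log(1/y)+y$ with $y=k^{-2}$. For $h\ge3$, we obtain
$$\sum_{k>h}f_k\log\frac1{f_k}\le\frac{2\mu\log h+1}{h}.$$
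The entropy series thus converges uniformly on the compact set $\mathcal P^0$.

Regarding (ii), let $P\in\mathcal P^0$ be reducible, and let $P_t=(1-t)P+tQ$ for $0<t\le1/2$. To run $P_t$, mark each step independently with probability $t$, and use $Q$ on marked steps and $P$ on the others.

Fix $i$, and let $f$ and $f^t$ be the distributions of $T_{ii}$ under $P$ and $P_t$. Write $f^t_k=f'_k+f''_k$, where $f'_k$ is the contribution of excursions with no marked step. An excursion of duration $k$ has at most $k$ steps, so $(1-t)^kf_k\le f'_k\le f_k$. Gibbs' inequality $\mathbb H(f)\le\sum_kf_k\log(1/f^t_k)$ then gives
$$\mathbb H(f^t)-\mathbb H(f)\ge\sum_kf''_k\log\frac1{f^t_k}-t\sum_kkf_k\log\frac{2^k}{f_k}.\tag{2}$$
The last series is finite because $f_k$ decays geometrically. So no node loses more than $O(t)$ in entropy.

Choose $u,v$ in different classes of $P$ with $q_{uv}>0$, and take $i=u$. If the first step is marked and leads to $v$, and the next $\lceil1/t\rceil$ steps are unmarked, then $T_{uu}>1/t$. This event has probability at least $tq_{uv}/8$. For $k>1/t$, Markov's inequality gives $f_k^t\le tw_{\max}/\pi_u$. The first sum in (2) is therefore at least
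$$\frac{tq_{uv}}8\log\frac{\pi_u}{tw_{\max}}.$$
Hence $\mathbb J(P_t)>\mathbb J(P)$ for all small $t>0$. ∎

### B. The Kemeny constant of a maximizer

For the rest of the paper, **travel times are unitary and $\pi$ is uniform**. Feasible chains are then doubly stochastic. We use the convention $1/0=\infty$.

**Theorem 10** (Worst-case speed of the maximizer).

(i) Let $\epsilon\ge0$, and suppose that $\mathcal P^\epsilon$ contains an irreducible matrix. Every local maximizer $P$ of $\mathbb J$ over $\mathcal P^\epsilon$ satisfies
$$\mathcal K(P)\le\min\{n^2/\epsilon,\ (6n)^{8n}\}.$$

(ii) There is a constant $c>0$ such that, for every sufficiently large $n$, some $n$-node graph $\mathcal G_n$ with in- and out-degrees at most three has the following property. For all $0\le\epsilon\le n^{-2}$, the set $\mathcal P^\epsilon$ contains an irreducible chain with Kemeny constant at most $32n$, while every global maximizer $P$ of $\mathbb J$ over $\mathcal P^\epsilon$ satisfies
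$$\mathcal K(P)\ge\min\{1/\epsilon,\ n^{cn}\}.$$

Part (i) follows from Lemmas 12 and 13 below. Part (ii) is proved in Section V.

**Remark 11** (Scope of the lower bound). Part (ii) concerns exact global maximizers on directed graphs. It does not assert that all nearly optimal chains are slow. Our constant $c$ is extremely small, so the theorem identifies the worst-case growth rate and makes no prediction for small graphs.

### C. The gradient of the return time entropy

Let $P$ be irreducible. Put $R_{uv}=C_{uv}/n$ for $u\ne v$, and $R_{uu}=1$. By Lemma 2, $1/R_{uv}$ is the probability that an excursion from $u$ visits $v$. The function $R$ is symmetric and satisfies the triangle inequality. Moreover,
$$1\le R_{uv}\le\frac1{p_{uv}},\qquad\mathcal K(P)=1+\frac1n\sum_{u<v}R_{uv}.\tag{3}$$

Fix a node $i$, and write
$$f_k=\mathbb P(T_{ii}=k),\qquad\rho_u=\log R_{iu},\qquad L=\log(30n^2).$$
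Let $\nu_{uv}$ count the uses of the edge $(u,v)$ in an excursion from $i$. Regard $f_k$ as the sum, over excursions of length $k$, of the products of their transition probabilities. For $p_{uv}>0$, define
$$g_k^{uv}=\frac{\partial f_k}{\partial p_{uv}}=\frac{\mathbb E[\nu_{uv};\,T_{ii}=k]}{p_{uv}}\le\frac{kf_k}{p_{uv}},\qquad\Gamma^i_{uv}=\sum_kg^{uv}_k\log\frac1{f_k}\ge0,\tag{4}$$
where terms with $f_k=0$ are omitted. By Lemma 2, $g^{uv}$ is a probability distribution.

**Lemma 12** (Commute times determine the gradient). Let $P$ be irreducible and doubly stochastic.

(i) Let $D=(d_{uv})$ have zero row and column sums and vanish wherever $P$ does. Along $P+tD$, the derivative of $\mathbb H(T_{ii})$ at $t=0$ is $\sum_{u,v}d_{uv}\Gamma^i_{uv}$.

(ii) If $p_{uv}>0$, then
$$-L\le\Gamma^i_{uv}-2\max\{\rho_u,\rho_v\}\le L+\log(1/p_{uv}).$$

(iii) If $p_{uv}\ge n^{-2}$, then $|\rho_u-\rho_v|\le L$ and $\Gamma_{uv}^i\le2\rho_u+4L$.

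*Proof.* Regarding (i), the zero pattern of $P+tD$ is constant for small $|t|$, so each $f_k$ is either identically zero or positive. In the second case, the derivative of $f_k\log(1/f_k)$ is
$$\sum_{u,v}d_{uv}g_k^{uv}\big(\log(1/f_k)-1\big).$$
By (4), this is $O(k\sqrt{f_k})$, so Lemma 4 justifies termwise differentiation. The terms $-1$ cancel because $\sum_{u,v}d_{uv}=0$.

Regarding (ii), split an excursion at one use of $(u,v)$. This shows that $g^{uv}$ is the distribution of $U=\alpha+1+\beta$, where $\alpha$ and $\beta$ are independent and defined as follows.

- $\beta$ is the hitting time of $i$ from $v$ under $P$, with $\beta=0$ if $v=i$.
- $\alpha$ is the hitting time of $i$ from $u$ under $P^\top$, with $\alpha=0$ if $u=i$. Here we read the initial part of the excursion backwards.

Reversing excursions also shows that $P$ and $P^\top$ have the same function $R$. Put $\bar R=\max\{R_{iu},R_{iv}\}$. Then $\mathbb E[U]\le1+2n\bar R\le3n\bar R$. By (4), Lemma 1 and Jensen's inequality,
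$$\Gamma^i_{uv}\le\mathbb H(U)+\mathbb E[\log U]+\log\frac1{p_{uv}}\le\log\frac{9en^2\bar R^2}{p_{uv}}.$$
This proves the upper bound.

For the lower bound, let $k\ge2$ and $s=\lfloor k/2\rfloor$. Condition on the state at time $s$, and use Lemma 3 and $\mathbb E[T_{ii}]=n$ to obtain
$$f_k\le\mathbb P(T_{ii}>s)\,\frac n{k-s}\le\frac{4n^2}{k^2}.$$
The final bound also holds for $k=1$.

If $v\ne i$, then $\beta$ is at least the number of visits to $v$ before hitting $i$. That number is geometric with mean $R_{iv}$. The analogous statement holds for $\alpha$. Thus $\mathbb P(U\le y)\le y/\bar R$ for every $y>0$, which gives $\mathbb E[\log U]\ge\log\bar R-1$. Consequently,
$$\Gamma^i_{uv}\ge2\mathbb E[\log U]-\log(4n^2)\ge2\log\bar R-L.$$

Regarding (iii), (3) gives $R_{iv}\le R_{iu}+n^2\le(1+n^2)R_{iu}$, and likewise with $u$ and $v$ exchanged. This proves the first claim, and the second follows from (ii). ∎

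### D. The upper bound

**Lemma 13** (Commute times across edges). Under the assumptions of Theorem 10(i), every edge with $p_{uv}>0$ satisfies $R_{uv}\le3(30n^2)^{7n/2}$.

*Proof.* The chain $P$ is irreducible, by Theorem 9 if $\epsilon=0$ and by strong connectivity otherwise. If $\epsilon\ge n^{-2}$, the claim follows from (3). Assume therefore that $\epsilon<n^{-2}$.

By the theorems of Birkhoff and Carathéodory, $P$ is a convex combination, with positive coefficients, of at most $n^2$ permutation matrices. One of these permutations, $\sigma$, satisfies $p_{x\sigma(x)}\ge n^{-2}$ for all $x$. One of them, $\tau$, satisfies $\tau(u)=v$. If $\sigma(u)=v$, then (3) again proves the claim.

Otherwise, let $\phi=\sigma^{-1}\tau$, let $\mathcal C$ be the orbit of $u$ under $\phi$, and set
$$D=\sum_{x\in\mathcal C}e_x(e_{\tau(x)}-e_{\sigma(x)})^\top.$$
Since $\tau(\mathcal C)=\sigma(\mathcal C)$, the matrix $P+tD$ is feasible for small $t>0$.

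For any node $i$, the identity $\tau(x)=\sigma(\phi(x))$ and Lemma 12 give
$$\Gamma^i_{x\tau(x)}\ge2\max\{\rho_x,\rho_{\phi(x)}\}-3L,\qquad\Gamma^i_{x\sigma(x)}\le2\rho_x+4L.$$
Sum over the orbit, using $2\max\{y,y'\}=y+y'+|y-y'|$, to get
$$\frac d{dt}\mathbb H(T_{ii})\ge\sum_{x\in\mathcal C}|\rho_x-\rho_{\phi(x)}|-7L|\mathcal C|.$$

If $i\in\mathcal C$, then $\rho$ vanishes at one point of the orbit. The sum on the right is then at least $2\max_{x\in\mathcal C}\rho_x$, which is at least $2\log(R_{u\phi(u)}/2)$ by the triangle inequality. Summing over all $i$ and using local optimality gives
$$0\ge2|\mathcal C|\log(R_{u\phi(u)}/2)-7nL|\mathcal C|.$$
Hence $R_{u\phi(u)}\le2e^{7nL/2}$. Finally, $v=\sigma(\phi(u))$ gives $R_{uv}\le R_{u\phi(u)}+n^2$. ∎

*Proof of Theorem 10(i).* Any two nodes are joined by a path of fewer than $n$ edges of positive probability. By (3) and the triangle inequality, $\mathcal K(P)\le n^2\max_{p_{uv}>0}R_{uv}$. This is at most $n^2/\epsilon$ by (3). By Lemma 13, it is also at most $3n^2(30n^2)^{7n/2}\le(6n)^{8n}$. ∎

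## V. A graph on which the maximizers are slow

The graph consists of two cycles and three families of additional edges, with probabilities $\theta$, $b$ and $\delta$. The second family randomizes the return time. The first family lets the agent bypass the second, so high entropy forces $\theta=O(1/n)$. The third family is the only connection between the two cycles.

Stationarity will impose $b+\delta=\theta$. At a maximizer, increasing $b$ gains entropy at a rate of order $n\log n$, whereas decreasing $\delta$ loses entropy at rate $O(\log(n/\delta))$. These rates can balance only when $\delta$ is superexponentially small.

### A. Construction

Fix the constants
$$\kappa=10^4,\qquad\gamma=4^{-\kappa-3},\qquad\Lambda=1200/\gamma^2,$$
and put $\ell=\lfloor n/(\kappa\Lambda)\rfloor$, $m=\kappa\ell$ and $M=\ell+m$. Throughout this section $n$ is sufficiently large, and asymptotic estimates are uniform over the chains considered. Note that $m\sim n/\Lambda$ and $L=(2+o(1))\log m$.

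Take a directed *main cycle* on the nodes $0,1,\dots,n-m-1$, in this order. Take a disjoint directed *side cycle* with $m$ nodes, one of which is called $z$. Let $u^+$ denote the successor of $u$ on its cycle. Consider the lists
$$\begin{aligned}
A&=(0,\ M+\ell,\ \ell,\ M+\ell-1,\ \ell-1,\ \dots,\ M+1,\ 1),\\
B&=(1,\ M,\ \ell+1,\ M-1,\ \ell+2,\ \dots,\ \ell+\tfrac m2+1,\ \ell+\tfrac m2,\ 0),\\
Z&=(1,\ z,\ 0).
\end{aligned}$$
Whenever $w$ immediately follows $u$ in a list, add the edge $(u,w^+)$. We call it an $A$-, $B$- or $Z$-*jump*, according to the list. The resulting graph $\mathcal G_n$ is strongly connected, and its in- and out-degrees are at most three.

The $m$ nodes $\ell+1,\dots,M$ are the *middle nodes*. The nodes $M+\ell+1,\dots,n-m-1$ form the *trunk*. At most $3m$ nodes, a fraction of at most $3/\Lambda$, lie outside the trunk.

**Lemma 14** (Feasible chains on $\mathcal G_n$).

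(i) The set $\mathcal P^0$ is parametrized by $b,\delta\ge0$ with $\theta:=b+\delta\le1$. The $A$-, $B$- and $Z$-jumps have probabilities $\theta$, $b$ and $\delta$, respectively. The cycle edges carry the remaining probability.

(ii) For $\epsilon\le n^{-2}$, the chain with $b=1/m$ and $\theta=1/2$ belongs to $\mathcal P^\epsilon$ and has $\mathcal K\le32n$.

*Proof.* Regarding (i), the matrix $(p_{uw^+})_{u,w}$ is doubly stochastic. Its off-diagonal entries therefore form a flow that is conserved at every node. This flow is supported on the three lists, which meet only at $0$ and $1$. It is thus constant along each list, and conservation at node $1$ gives $\theta=b+\delta$. Conversely, every such choice defines a doubly stochastic matrix.

Regarding (ii), we first record a fact that holds for every $\theta$. Put $a_{2j-1}=j$ and $a_{2j}=M+j$ for $1\le j\le\ell+1$. Then $a_{2\ell+1}$ is the first middle node and $a_{2\ell+2}$ is the first trunk node. For $2\le j\le2\ell$, the chain moves from $a_j$ to $a_{j+1}$ with probability $\theta$, and to $a_{j+2}$ otherwise.

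Let $y_d$ be the probability that a random walk with these increments misses the point at distance $d$ from its start. Then $y_0=0$ and $y_d=(1-\theta)(1-y_{d-1})$, so
$$y_d=\frac{1-\theta}{2-\theta}\big(1-(\theta-1)^d\big)\le1-\theta.\tag{5}$$

Now take $\theta=1/2$ and $b=1/m$. Every edge has probability at least $1/m$, so the chain is feasible and irreducible. An excursion from a trunk node visits

- node $0$ and the whole trunk with probability $1$;
- node $1$ with probability at least $1/2$;
- each side node with probability at least $\delta/2\ge1/8$;
- each $a_j$ with $3\le j\le2\ell+1$ with probability at least $\frac14(1-y_{j-3})\ge1/8$;
- each middle node, and also $a_2=M+1$, with probability at least $\frac18(1-1/m)^m\ge1/32$.

Hence $R_{uv}\le64$ for all $u,v$, and (3) gives $\mathcal K\le32n$. ∎

### B. The return time of the trunk

The trunk is entered only at its first node and has no branching. All trunk nodes therefore share one return time distribution $f$. Consider an excursion from a trunk node, and define

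- $T$, its length, and $\xi=\log(1/f_T)$, so that $\mathbb H(T)=\mathbb E[\xi]$;
- $Y\ge1$, its number of visits to nodes outside the trunk;
- $I$, the indicator that it uses a $B$-jump.

The difference $T-Y$ is the size of the trunk, and $\mathbb E[Y]\le3m$. Splitting according to whether $Y>3me^{t/2}$ gives, for every feasible chain,
$$\mathbb P\big(\xi>\log(3m)+t\big)\le2e^{-t/2},\qquad t\ge0.\tag{6}$$

**Lemma 15** (Two regimes).

(i) If $\theta\ge1/\ell$, then $\mathbb H(T)\le\frac{17}{18}\log m+O(1)$.

(ii) If $\theta\le1/\ell$, then $\mathbb E[(\xi-I\log m)^2]=o(\log^2m)$. In particular,
$$\mathbb H(T)=\big(\mathbb P(I=1)+o(1)\big)\log m.$$

*Proof.* Regarding (i), it suffices to find a set $W$ of $O(m^{2/3})$ integers with $q=\mathbb P(T\in W)\ge1/6$. Indeed, conditioning on whether $T\in W$ and applying Lemma 1 to $Y$ then gives
$$\mathbb H(T)\le\log2+q\log|W|+(1-q)\log\frac{3em}{1-q}\le\Big(1-\frac q3\Big)\log m+O(1).$$

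If $\theta\ge1/4$, the jump from $0$ directly into the trunk provides a one-point set $W$.

Suppose that $1/\ell\le\theta<1/4$. With probability $(1-\theta)^2$, the excursion passes through $0$, $1$ and $2=a_3$ consecutively. If the ensuing walk on the indices misses $2\ell+1$, it enters the trunk. By (5), the probability of the whole event is
$$(1-\theta)^2y_{2\ell-2}\ge\frac9{16}\cdot\frac37\,\big(1-e^{-2}-o(1)\big)>\frac15.$$
The increments of this walk are independent, with mean $2-\theta$ and variance at most $1/4$. By Chebyshev's inequality, the number of steps it needs to exceed $2\ell$ is within $\ell^{2/3}$ of $2\ell/(2-\theta)$, except with probability $O(\ell^{-1/3})$. This provides $W$.

Regarding (ii), (6) bounds the fourth moment of $\xi/\log m$ uniformly. It is therefore enough to show that $\xi/\log m-I\to0$ in probability, uniformly in the chain.

Fix $\zeta\in(0,1)$ and a positive integer $r$. Let $E$ be the event that the excursion uses no $Z$-jump and makes at most $r$ jumps. There are at most $2m$ jumps of types $A$ and $B$, each with probability at most $1/\ell=\kappa/m$. Lemma 2 and Markov's inequality give
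$$\mathbb P(E^c)\le2\kappa/r+1/\ell.$$

Call $w-u$ the *displacement* of the jump $(u,w^+)$. On $E$, the excursion is determined by its ordered sequence of jumps, and $T$ equals $n-m$ minus the sum of their displacements.

The $A$-jumps have only three displacements: $M+\ell$, $-M$ and $M-1$. Thus $T$ takes at most $(r+1)^3$ values on $E\cap\{I=0\}$, and
$$\mathbb P(E,\ I=0,\ \xi>\zeta\log m)\le(r+1)^3m^{-\zeta}.$$

The $B$-jumps have displacements
$$M-1,\quad-(m-1),\ m-2,\ -(m-3),\ \dots,\ -1,\quad-(\ell+m/2),$$
and no value occurs more than twice. We count the sequences of $s$ jumps that contain a $B$-jump and give $T=k$. There are $s$ choices for the position of a $B$-jump and at most $(2m)^{s-1}$ choices for the other jumps. At most two choices then remain for that $B$-jump. Hence, for every $k$,
$$\mathbb P(E,\ I=1,\ T=k)\le\sum_{s=1}^r2s(2m)^{s-1}\Big(\frac\kappa m\Big)^s=\frac{c_r}m,$$
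where $c_r$ does not depend on $n$. At most $m^{1-\zeta}$ values of $k$ satisfy $f_k\ge m^{\zeta-1}$. Therefore
$$\mathbb P\big(E,\ I=1,\ \xi\le(1-\zeta)\log m\big)\le c_rm^{-\zeta}.$$

Finally, $\mathbb P(\xi>(1+\zeta)\log m)\to0$ by (6). Letting $n\to\infty$ and then $r\to\infty$ completes the proof. ∎

### C. The lower bound

Define a score $S$ by summing over the steps of the excursion that start at a middle node. Such a step contributes $1/b$ if it is a jump, and $-1/(1-b)$ otherwise.

**Lemma 16** (Location of the maximizers and gain from increasing $b$). Let $0\le\epsilon\le n^{-2}$.

(i) Let $\tilde{\mathbb J}$ be a function on $\mathcal P^\epsilon$ with $|\tilde{\mathbb J}-\mathbb H(T)|\le0.01\log m$ everywhere. Every global maximizer of $\tilde{\mathbb J}$ satisfies
$$\theta<1/\ell,\qquad b\ge1/(2m).\tag{7}$$

(ii) If (7) holds and $\delta>0$, then $\mathbb E[S^2]\le4m^2$ and $\mathbb E[S\xi]\ge(\gamma-o(1))\,m\log m$.

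*Proof.* Regarding (i), the feasible chain with $b=100/m$ and $\delta=n^{-2}$ has $\theta<1/\ell$ and
$$\mathbb P(I=1)\ge(1-\theta)^{\ell+1}\big(1-(1-b)^m\big)\longrightarrow e^{-0.01}(1-e^{-100})>0.99.$$
By Lemma 15(ii) and comparison with this chain, a maximizer has $\mathbb H(T)\ge(0.97-o(1))\log m$. Lemma 15(i) forces $\theta<1/\ell$. Lemma 15(ii) then gives $\mathbb P(I=1)\ge0.97-o(1)$. Since $\mathbb P(I=1)\le(m+1)b$, we obtain (7).

Regarding (ii), every edge has positive probability, so the chain is irreducible. Given the past, each contribution to $S$ has mean zero and variance $1/(b(1-b))$. The expected number of contributions is $m$. By orthogonality of martingale differences,
$$\mathbb E[S]=0,\qquad\mathbb E[S^2]=\frac m{b(1-b)}\le4m^2.$$

On $\{I=0\}$ we have $S\le0$. The excursion without any jump has $S\le-m$, and its probability is at least
$$(1-\theta)^{M+\ell+1}\ge(1-1/\ell)^{(\kappa+3)\ell}\ge\gamma.$$
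Thus $\mathbb E[SI]=-\mathbb E[S;\,I=0]\ge\gamma m$. By the Cauchy–Schwarz inequality and Lemma 15(ii),
$$\mathbb E[S\xi]=\mathbb E[SI]\log m+\mathbb E[S(\xi-I\log m)]\ge(\gamma-o(1))\,m\log m.\qquad∎$$

*Proof of Theorem 10(ii).* Lemma 14(ii) supplies the fast chain. By Lemma 1, every $\mathbb H(T_{ii})$ lies in $[0,1+\log n]$. Hence
$$|\mathbb J-\mathbb H(T)|\le\frac3\Lambda(1+\log n),$$
and every global maximizer $P$ satisfies (7).

Suppose that $\delta>\epsilon$ at $P$. Then $(b+t,\delta-t)$ is feasible for small $t>0$. This change affects only the rows of the middle nodes, of node $1$ and of node $z$. We use Lemma 12(i) to bound their contributions to the derivative of $\mathbb H(T_{ii})$.

*Rows $1$ and $z$.* The only decreasing entries are the two $Z$-jumps. Every edge has probability at least $\delta n^{-2}$, so $R_{iu}\le n^3/\delta$ and $\rho_u\le2L+\log(1/\delta)$ for all $u$. By Lemma 12(ii), each $Z$-jump has $\Gamma^i\le5L+3\log(1/\delta)$. For every $i$, these two rows therefore contribute at least
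$$-10L-6\log(1/\delta).$$

*Middle rows, for $i$ outside the trunk.* At a middle node $u$, the jump has $\Gamma^i\ge2\rho_u-L$, and the cycle edge has $\Gamma^i\le2\rho_u+4L$. The total contribution is at least $-5mL$.

*Middle rows, for $i$ in the trunk.* By (4), $\Gamma^i_{uv}=\mathbb E[\nu_{uv}\xi]/p_{uv}$. The total contribution is therefore exactly $\mathbb E[S\xi]$.

Average over $i$. Optimality and Lemma 16(ii) give
$$0\ge\frac{d\mathbb J}{dt}\ge\Big(0.99\gamma-\frac{30}\Lambda-o(1)\Big)m\log m-6\log\frac1\delta.$$
Since $30/\Lambda\le\gamma/10$, it follows that
$$\log(1/\delta)\ge\frac\gamma8\,m\log m\ge cn\log n$$
for an absolute constant $c>0$.

In all cases, then, $\delta\le\max\{\epsilon,n^{-cn}\}$. The chain $P$ is irreducible, by Theorem 9 when $\epsilon=0$. An excursion from a node of the main cycle reaches the side cycle with probability at most $\delta$. Hence $R_{uv}\ge1/\delta$ whenever $u$ and $v$ lie on different cycles, and (3) yields
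$$\mathcal K(P)\ge\frac{m(n-m)}{n\delta}\ge\frac1\delta.\qquad∎$$

### D. The truncated return time entropy

The gain that forces irreducibility in Theorem 9 comes from very long return times. Truncation discards this gain.

**Theorem 17** (Truncation can disconnect the patrol). Fix $\eta\in(0,1/2]$. For all sufficiently large $n$ and all $0\le\epsilon\le n^{-2}$, every global maximizer of $\mathbb J_{\mathrm{trunc},\eta}$ over $\mathcal P^\epsilon$ on $\mathcal G_n$ has $\delta=\epsilon$. For $\epsilon=0$ it is reducible, and from any starting node it never visits a constant fraction of the nodes.

*Proof.* Write $N=N_\eta$. Then $N\ge2n-1$ and $\log N=(1+o(1))\log m$. Also $\mathbb P(T>N)\le\mathbb P(Y\ge n)\le3/\Lambda$. By (6),
$$\mathbb E[\xi;\,T>N]\le\frac3\Lambda\log(3m)+4,\qquad\mathbb E[\xi^2;\,T>N]^{1/2}\le\frac\gamma{20}\log(3m)+4.\tag{8}$$
The first bound gives $|\mathbb J_{\mathrm{trunc},\eta}-\mathbb H(T)|\le(6/\Lambda+o(1))\log m$. By Lemma 16(i), every maximizer satisfies (7).

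Suppose that $\delta>\epsilon$, and use the direction $(b+t,\delta-t)$ again. The truncated entropy of node $i$ has derivative $\sum_{u,v}d_{uv}(\tilde\Gamma_{uv}-h_{uv})$, where
$$h_{uv}=\sum_{k\le N}g^{uv}_k\le1,\qquad\tilde\Gamma_{uv}=\sum_{k\le N}g_k^{uv}\log\frac1{\mathbb P(T_{ii}=k)}.$$
The terms $h_{uv}$ contribute $O(m)$ in total. By (4) and Jensen's inequality,
$$0\le\tilde\Gamma_{uv}\le h_{uv}\log\frac{N^2}{p_{uv}h_{uv}}\le2\log N+1+h_{uv}\log\frac1{p_{uv}}.\tag{9}$$

If $(u,v)$ is a $Z$-jump, one of its endpoints lies on the cycle that does not contain $i$. Under both $P$ and $P^\top$, a step changes cycles with probability at most $\delta$. The representation $U=\alpha+1+\beta$ in Lemma 12 therefore gives $h_{uv}\le\min\{1,N\delta\}$. It follows that $h_{uv}\log(1/\delta)\le\log N$. By (9), rows $1$ and $z$ contribute at least $-O(\log m)$.

If $i$ lies outside the trunk, (9) shows that the middle rows contribute at least $-(2+o(1))m\log m$. If $i$ lies in the trunk, they contribute
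$$\mathbb E[S\xi;\,T\le N]\ge(0.9\gamma-o(1))\,m\log m,$$
by Lemma 16(ii), (8) and the Cauchy–Schwarz inequality. Averaging over $i$ gives
$$\frac{d\mathbb J_{\mathrm{trunc},\eta}}{dt}\ge\Big(0.89\gamma-\frac6\Lambda-o(1)\Big)m\log m>0,$$
which contradicts optimality. Hence $\delta=\epsilon$.

When $\delta=0$, the agent cannot change cycles, and each cycle has $\Omega(n)$ nodes. ∎

## VI. Conclusion

We determined how much speed can be expected from a chain with large return time entropy. With unit travel times, an excess $x\le n-1$ in the Kemeny constant allows an entropy of $\log(1+x)+O(1)$ and no more. Entropy maximizers are irreducible whenever an irreducible chain is feasible. Nevertheless, with unit travel times, uniform visit frequencies and $\epsilon=0$, their worst-case Kemeny constant is $n^{\Theta(n)}$, and maximizers of the truncated objective can be reducible. On general directed graphs, the minimum edge probability of [1], or some other connectivity constraint, is therefore needed to guarantee a polynomial Kemeny constant.

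Three questions remain. The first is whether maximizers have polynomial Kemeny constant on undirected graphs with self-loops and uniform visit frequencies. The second is the exact additive constant in Theorem 7. The third is how the upper bound in Theorem 10 depends on nonuniform visit frequencies and on travel times.
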